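\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{quoted}{Theorem}
\renewcommand{\thequoted}{\Alph{quoted}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bxip}{\boldsymbol{\hat{\xi}}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ann}{\Phi_{\mathrm{ann}}}

\title{The Hopfield model with planted patterns at arbitrary load:\\ free energy and learning thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hopfield model with planted patterns, a student with $N$ binary weights is trained on $M$ examples generated by a teacher. Its free energy was obtained rigorously by Alemanno, Camanzi, Manzan and Tantari for fixed $M$. We compute it when $M$ diverges, at any rate and for any pair of teacher and student temperatures. The result is a Parisi-type formula in which the planted structure of the whole dataset acts as one biased Gaussian pattern. At equal temperatures and extensive load we prove the replica symmetric conjectures of those authors for the overlaps and, after correcting an additive constant, for the free energy. This gives the exact number of examples needed for learning. We also show that a critical teacher can be learned from order $\sqrt N$ examples, and we determine exactly when a student that overestimates the noise can learn.
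\end{abstract}

\section{Introduction}

How much does a Hebbian student learn from a dataset in which no single example resembles the teacher? How does the answer change if the student misjudges the noise? Both questions concern training sets that grow with the network, since a bounded number of such examples carries no macroscopic information.

A natural setting for them is the teacher-student problem introduced in \cite{BGST}, whose posterior is a Hopfield model with Curie-Weiss patterns. Alemanno, Camanzi, Manzan and Tantari \cite[Theorem 1]{ACMT} computed its free energy for a fixed number $M$ of examples. For $M$ proportional to $N$ they used the replica method, and stated the outcome at equal temperatures as their Conjectures 1 and 2. The extension to dense networks in \cite{TT} also relies on replicas.

Rigorous results are available for several neighbouring models. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali} recently found the free energy of the Hopfield model with independent symmetric patterns at every load and temperature. See also \cite{BD} for the existence of the limit and \cite{CCM2,OAI} for Gaussian patterns. These models have no teacher. On the inference side, the Bayes-optimal problem with Gaussian noise was solved by Miolane \cite{Mio}, and Boltzmann machines trained on spiked covariance data are analysed in \cite{XKZ}. Parisi formulas for mismatched inference of symmetric matrices, and for related models with a Mattis interaction, are proved in \cite{CCM1,GKKZ,CI}. For Ising data with a planted partition, exact recovery is studied in \cite{BRS,LS}.

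Here we remove the restriction to fixed $M$ from the theorem of \cite{ACMT}. Our formula extends that of \cite{Ali}, which corresponds to a teacher at infinite temperature and no fields. The main step shows that the many vanishing biases of the examples can be collected into a single Gaussian pattern with non-zero mean. To do so we adapt a scheme of \cite{Ali}, in which finitely many patterns are kept and the others are made Gaussian. We use as inputs one theorem of the preprint \cite{Ali} and one of \cite{Mio}. Both are stated in Section \ref{sec:proofs}.

The rest of this Introduction defines the model. Section \ref{sec:results} gives the general formula and then its consequences in three learning regimes. Section \ref{sec:proofs} contains the proofs.

\medskip
The teacher pattern $\bxip$ is uniform on $\{-1,1\}^N$. Given $\bxip$, the examples $\bs^1,\dots,\bs^M\in\{-1,1\}^N$ are independent, with
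\begin{equation}\label{eq:teacher}
P(\bs^\mu|\bxip)\propto\exp\Big(\frac{\hat\beta}{N}\sum_{i<j}\hat\xi_i\hat\xi_js^\mu_is^\mu_j+h\epsilon^\mu\sum_i\hat\xi_is_i^\mu\Big),
\qquad \hat\beta\ge0,\quad h\in\R,\quad \epsilon^\mu=\pm1 .
\end{equation}
They form the rows of an $M\times N$ matrix $S$. For $\beta>0$ and $\lambda\in\R$, the student pattern $\bxi\in\{-1,1\}^N$ is drawn from
\begin{equation}\label{eq:student}
\hat P(\bxi|S,\bxip)=Z^{-1}\exp\Big(\frac{\beta}{N}\sum_{\mu=1}^M\sum_{i<j}s^\mu_is^\mu_j\xi_i\xi_j+\lambda\sum_i\hat\xi_i\xi_i\Big).
\end{equation}
When $\beta=\hat\beta$ and $h=\lambda=0$, this is the posterior law of $\bxip$ (the Nishimori line). We write $Q(\bm u,\bm v)=\bm u\cdot\bm v/N$ and study
\[
A_N=\frac1N\E\log Z,\qquad Q=Q(\bxi,\bxip).
\]
The free energy is $-A_N/\beta$, and $Q$ measures how much the student has learned. Limits of overlaps are meant in probability under the joint law of teacher, data and student.

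By the change of variables $\xi_i\to\hat\xi_i\xi_i$, $s^\mu_i\to\hat\xi_is_i^\mu$, we may take $\bxip=\one$ when computing these quantities. Since \eqref{eq:student} is even in each example, we may also take $h\ge0$ and $\epsilon^\mu=1$. In this gauge we define the \emph{load} and the \emph{signal strength} of the dataset by
\begin{equation}
\gamma_N=\frac MN,\qquad a_N=M\,\E[s^1_1s^1_2].
\end{equation}

\section{Results}\label{sec:results}

\subsection{The free energy for a growing dataset}

For fixed $M$, the formula of \cite{ACMT} is
\begin{equation}\label{eq:old}
\lim_N A_N=\log2+\sup_{\bm p\in\R^M}\Big\{-\frac\beta2|\bm p|^2+\E\log\cosh(\beta\,\bm p\cdot\bs+\lambda)\Big\},
\end{equation}
where $\bs$ is a vector of independent signs whose mean is the Curie-Weiss magnetization. When $M$ diverges, $\E\log\cosh$ has to be replaced by a functional that accounts for the noise of the examples that are not retrieved. We take it from \cite{Ali}.

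Let $\mathcal P$ be the set of probability measures with compact support in $[0,1)$. For $\zeta\in\mathcal P$ and $\rho>0$, let $\phi_{\rho,\zeta}(x)=\phi(0,x)$, where $\phi$ solves the Parisi equation
\[
-\partial_u\phi=\frac\rho2\big(\partial_x^2\phi+\zeta([0,u])(\partial_x\phi)^2\big),\qquad\phi(1,x)=\log\cosh x .
\]
Set also
\[
\mathcal E(\zeta)=\frac12\int_0^1\Big(\frac1{\int_u^1\zeta([0,v])\,dv}-\frac1{1-u}\Big)du .
\]
For an integrable random variable $X$ define
\begin{align}
F_\gamma(X)&=\sup_{\rho>0}\inf_{\zeta\in\mathcal P}\Big\{\E\phi_{\rho,\zeta}(X)+\gamma\mathcal E(\zeta)+\frac\gamma2\Big(1+\log\frac\rho{\beta\gamma}\Big)-\frac\rho{2\beta}\Big\},\qquad\gamma>0,\label{eq:F}\\
F_0(X)&=\sup_{\rho\ge0}\Big\{\E\log\cosh(X+\sqrt\rho\,g)-\frac\rho{2\beta}\Big\}.\label{eq:F0}
\end{align}
Throughout, $g$ denotes a standard Gaussian variable independent of everything else.

\begin{thm}\label{thm:1}
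Fix $\beta>0$ and $\lambda\in\R$. Let $M=M_N\to\infty$, and let $\hat\beta\ge0$ and $h$ depend on $N$ in an arbitrary way.
\begin{enumerate}
\item[(i)] If $\gamma_N\to\gamma\in[0,\infty)$ and $a_N\to a\in[0,\infty)$, then $N^{-1}\log Z$ converges in $L^1$ to
\begin{equation}\label{eq:main}
A=\log2-\frac{\beta\gamma}2+\sup_{k\ge0}\ \sup_{p_0,\dots,p_k\in\R}\Big\{-\frac\beta2\sum_{\mu=0}^kp_\mu^2+F_\gamma\Big(\beta\sum_{\mu=0}^kp_\mu\eta_\mu+\lambda\Big)\Big\}.
\end{equation}
Here $\eta_0\sim\mathcal N(\sqrt a,1)$, the variables $\eta_1,\eta_2,\dots$ are symmetric signs, and all are independent. If $\beta\le1$, one can take $k=0$.
\item[(ii)] If $a_N\to\infty$ and $\gamma_N=O(a_N)$, then $|Q|\to1$ and
\[
A_N=\frac\beta2\Big(1-\frac1N\Big)a_N+|\lambda|+o(1).
\]
\end{enumerate}
\end{thm}

The signal strength is given by classical Curie-Weiss asymptotics, which follow from Laplace's method applied to \eqref{eq:mix} below:
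\begin{equation}\label{eq:a}
a_N\sim\begin{cases}
\dfrac{\hat\beta}{1-\hat\beta}\,\dfrac MN&\text{if }0<\hat\beta<1,\ h=0,\\[3mm]
\kappa(\tau)\,\dfrac M{\sqrt N}&\text{if }\hat\beta=1+\tau/\sqrt N,\ h=0,\\[3mm]
m_0^2\,M&\text{if }\hat\beta>1\text{ or }h\neq0,
\end{cases}
\qquad
\kappa(\tau)=\frac{\int x^2e^{\tau x^2/2-x^4/12}dx}{\int e^{\tau x^2/2-x^4/12}dx}.
\end{equation}
In the first and last cases $\hat\beta$ and $h$ are fixed, and $m_0\ne0$ is the Curie-Weiss magnetization. In particular $\gamma_N=O(a_N)$ for every fixed $\hat\beta>0$ and $h$. Thus, up to passing to subsequences, Theorem \ref{thm:1} covers \emph{every} diverging sequence $M_N$.

As in \eqref{eq:old}, the variables $p_1,p_2,\dots$ describe the memorization of individual examples. They cannot be dropped in general, as \cite[Proposition 1.6]{Ali} shows for $a=\lambda=0$. The new variable $p_0$ describes generalization. It couples the student to an effective pattern $\eta_0$, a weighted average of all the examples, and the teacher enters the formula only through the mean of this pattern. By convexity in $\lambda$, the overlap $Q$ converges to $\partial_\lambda A$ wherever this derivative exists. The next results describe the overlap at $\lambda=0$.

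\subsection{Optimal learning from an extensive noisy dataset}

For $w\ge0$ let
\[
\psi(w)=\E\log\cosh(w+\sqrt w\,g)-\frac w2,\qquad T(w)=\E\tanh(w+\sqrt w\,g).
\]
For $\beta<1$ let $A_{\rm ann}=\log2-\frac\gamma2\big(\beta+\log(1-\beta)\big)$, the annealed value of the model without a teacher.

\begin{thm}\label{thm:2}
Let $\hat\beta=\beta\in(0,1)$, $h=\lambda=0$ and $M/N\to\gamma\in(0,\infty)$. Put $\theta=\beta/(1-\beta)$. Then
\begin{equation}\label{eq:RS}
A=A_{\rm ann}+\max_{0\le x<1}\Psi(x),\qquad\Psi(x)=\psi(\gamma\theta x)+\frac\gamma2\big(x+\log(1-x)\big).
\end{equation}
Let $m_*$ be the largest solution in $[0,1]$ of
\begin{equation}\label{eq:fp}
m=T(\hat m),\qquad\hat m=\frac{\gamma\beta^2m}{(1-\beta)(1-\beta+\beta m)} .
\end{equation}
Then $|Q|\to m_*$, and $|Q(\bxi^1,\bxi^2)|\to m_*$ for two independent samples from the same posterior. Moreover $m_*>0$ if and only if
\[
\gamma>\gamma_c(\beta):=\frac{(1-\beta)^2}{\beta^2}.
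\]
Every estimator $\bm v(S)$, possibly randomized, with $|\bm v|^2\le N$ satisfies $\limsup_N\E\,Q(\bm v,\bxip)^2\le m_*$.
\end{thm}

This settles Conjectures 1 and 2 of \cite{ACMT}, with two adjustments. First, the overlaps are taken in absolute value, because the posterior is even. Second, the functional of Conjecture 1, evaluated at $q=m=m_*$ and $\hat q=\hat m$, equals $A+\frac\gamma2(\beta-\log(1-\beta))$. This constant has to be removed, and it does not affect the saddle point equations. The last assertion of the theorem shows that no method can learn from $\gamma N$ examples if $\gamma\le\gamma_c$.

\subsection{Learning from critical examples}

The threshold $\gamma_c$ vanishes as the teacher approaches its critical temperature. At that point the relevant number of examples is $\sqrt N$.

\begin{thm}\label{thm:3}
Let $\hat\beta=1+\tau/\sqrt N$, $h=\lambda=0$ and $M/\sqrt N\to\alpha\in(0,\infty)$, so that $a=\alpha\kappa(\tau)$. For $\beta\le1$,
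\[
A=\log2+\max_{b\ge0}\Big\{\E\log\cosh(b\eta_0)-\frac{b^2}{2\beta}\Big\}.
\]
The maximizer $b_*$ is unique, it is positive if and only if $\beta^{-1}<1+a$, and $|Q|\to\E\tanh(b_*\eta_0)$. For $\beta=1$ one has $A=\log2+\psi(a)$ and $|Q|\to T(a)>0$.
\end{thm}

A Bayes-optimal student therefore needs order $N$, $\sqrt N$ or $1$ examples, according as $\hat\beta<1$, $\hat\beta=1$ or $\hat\beta>1$. The last case is the one treated in \cite{ACMT}. On the critical scale there is no threshold, since every $\alpha>0$ gives a positive overlap.

\subsection{Learning at the wrong temperature}

\begin{thm}\label{thm:4}
Let $\hat\beta\in(0,1)$, $h=\lambda=0$ and $M/N\to\gamma\in(0,\infty)$, so that $a=\gamma\hat\beta/(1-\hat\beta)$.
\begin{enumerate}
\item[(i)] If $a\le\sqrt\gamma$, that is $\gamma\le\gamma_c(\hat\beta)$, then $Q\to0$ for every $\beta>0$.
\item[(ii)] If $\beta^{-1}\ge1+\max\{\sqrt\gamma,a\}$, then $A=A_{\rm ann}$ and $Q\to0$.
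\item[(iii)] If $\hat\beta^{-1}\le\beta^{-1}<1+a$, then $A>A_{\rm ann}$, and there is $c>0$ such that $|Q|\ge c$ with probability tending to one.
\end{enumerate}
In particular, a student with $\beta\le\hat\beta$ learns if and only if $\beta^{-1}<1+\gamma\hat\beta/(1-\hat\beta)$.
\end{thm}

This proves the transition line between the paramagnetic and signal retrieval phases predicted in \cite{ACMT}. The only region left out of Theorem \ref{thm:4} is $\{\beta>\hat\beta,\ \gamma>\gamma_c(\hat\beta)\}$. There Theorem \ref{thm:1} gives the free energy, but we do not locate the phase boundaries explicitly.

\section{Proofs}\label{sec:proofs}

We begin with the results that we quote. Let $G$ be an $M'\times N$ standard Gaussian matrix with $M'\geq1$ and $M'/N\to\gamma$. Let $X_1,\dots,X_N$ be independent copies of a random variable $X$, independent of $G$, and put
\[
\Lambda_N(X)=\frac1N\log\Big[2^{-N}\sum_{\bxi}\exp\Big(\frac\beta{2N}|G\bxi|^2+\sum_iX_i\xi_i\Big)\Big].
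\]

\begin{quoted}[{\cite[Theorem 1.3]{Ali}}]\label{thm:A}
Let $\gamma,\beta>0$, and let $X$ be a finite linear combination of independent symmetric signs. Then $\E\Lambda_N(X)\to F_\gamma(X)$.
\end{quoted}

\noindent The radius $r$ used in \cite{Ali} is related to our variable by $\rho=\gamma\beta r^2$.

\begin{quoted}[{\cite{Mio}; see also \cite[Theorem 4.1.1 and Section 4.2]{Mio2}}]\label{thm:B}
Let $P_\theta$ be the law of $Y=\sqrt{\theta/N}\,\bm v\bxip^{\mathsf T}+W$, where $\bxip$ is uniform on $\{-1,1\}^N$, $\bm v\in\R^M$ and $W\in\R^{M\times N}$ are standard Gaussian, and all are independent. If $\theta>0$ and $M/N\to\gamma>0$, then $N^{-1}\E\log\frac{dP_\theta}{dP_0}(Y)$ converges to
\[
\sup_{x\ge0}\inf_{q\ge0}\Big\{\psi(\gamma\theta x)+\frac\gamma2\big(\theta q-\log(1+\theta q)-\theta qx\big)\Big\}=\max_{0\le x<1}\Psi(x).
\]
\end{quoted}

We also use the representation of Auffinger and Chen \cite{AC},
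\[
\phi_{\rho,\zeta}(x)=\sup_{\omega}\E\Big[\log\cosh\Big(x+\sqrt\rho B_1+\rho\int_0^1\zeta([0,u])\omega_u\,du\Big)-\frac\rho2\int_0^1\zeta([0,u])\omega_u^2\,du\Big],
\]
where $B$ is a Brownian motion and $\omega$ ranges over progressively measurable processes bounded by $1$. It shows that $\phi_{\rho,\zeta}(x)$ is non-negative, even and $1$-Lipschitz in $x$, jointly convex in $(\zeta,x)$, and continuous in $\rho$ uniformly in $(\zeta,x)$. The functional $\mathcal E$ is non-negative and convex. For a Dirac mass,
\begin{equation}\label{eq:dirac}
\phi_{\rho,\delta_q}(x)=\E\log\cosh(x+\sqrt{\rho q}\,g)+\frac{\rho(1-q)}2,\qquad
\mathcal E(\delta_q)=\frac12\Big(\frac q{1-q}+\log(1-q)\Big).
\end{equation}

For a deterministic non-zero measure $\pi=\pi_N$ on $\{-1,1\}^N$ and an $M\times N$ matrix $S$, let
\[
L(S)=\frac1N\log\sum_{\bxi}\pi(\bxi)e^{\beta|S\bxi|^2/2N}.
\]
For $\pi=\pi_\lambda:=2^{-N}e^{\lambda\one\cdot\bxi}$ we have $N^{-1}\log Z=\log2-\beta\gamma_N/2+L(S)$. Writing $\|\cdot\|$ for the operator norm, we have for every $\pi$
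\begin{equation}\label{eq:basic}
0\le L(S)-L(0)\le\frac{\beta\|S\|^2}{2N},\qquad
|L(S)-L(S')|\le\frac\beta{2N}\|S-S'\|\,(\|S\|+\|S'\|).
\end{equation}
Finally, $G^k$ denotes an $M\times N$ matrix with independent entries, in which one row consists of $\mathcal N(\sqrt a,1)$ variables, $k$ rows consist of symmetric signs, and all other rows are standard Gaussian. Constants $C$ may depend on $\beta,\gamma,a$, but not on $N$, $k$, $\delta$ or $\pi$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Gaussian linearization of \eqref{eq:teacher} shows that there are i.i.d.\ variables $t_1,\dots,t_M$ such that, given $\bt=(t_\mu)$, the entries $s^\mu_i$ are independent with means $t_\mu$. Explicitly,
\begin{equation}\label{eq:mix}
t_\mu=\tanh(x_\mu+h),\qquad x_\mu\text{ has density proportional to }e^{-Nx^2/2\hat\beta}\cosh^N(x+h),
\end{equation}
with $x_\mu=0$ if $\hat\beta=0$. Hence $\E t_1^2=\E[s^1_1s^1_2]$ and $\E t_1^4=\E[s^1_1s^1_2s^1_3s^1_4]$.

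In a zero-field Ising ferromagnet with pair interactions, the four-point function is at most the sum over the three pairings of the products of two-point functions \cite{Leb}. A field $h\ge0$ can be replaced by a coupling to one additional spin without changing even correlations. Therefore $\E t_1^4\le3(\E t_1^2)^2$, and
\begin{equation}\label{eq:t}
\E|\bt|^2=a_N,\qquad\operatorname{Var}|\bt|^2\le\frac{3a_N^2}M,\qquad\E\|\bt\|_\infty^4\le\frac{3a_N^2}M .
\end{equation}

\emph{Part (i).} Call a deterministic sequence $\bt=\bt^{(N)}$ \emph{admissible} if $|\bt|^2\to a$ and $\|\bt\|_\infty\to0$. By \eqref{eq:t}, the random vector $\bt$ has both properties in probability. So a convergence in probability that holds conditionally along every admissible sequence also holds unconditionally.

Fix an admissible sequence and take $\pi=\pi_\lambda$. By Lemma \ref{lem:gauss} below, $\E L(G^k)$ converges to
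\begin{equation}\label{eq:Phik}
\Phi^k:=\sup_{\by\in\R^{k+1}}\Big\{F_\gamma\Big(\sum_{\mu=0}^ky_\mu\eta_\mu+\lambda\Big)-\frac{|\by|^2}{2\beta}\Big\}.
\end{equation}
Lemma \ref{lem:comp} then gives, for all large $k$,
\[
\sup_{j\ge0}\Phi^j\le\liminf_N\E L(S)\le\limsup_N\E L(S)\le\Phi^k+\frac C{\sqrt k}.
\]
Thus $\E L(S)\to\sup_k\Phi^k$. By the same lemma the limit is $\Phi^0$ if $\beta\le1$. By Lemma \ref{lem:trunc}, $L(S)$ has the same limit in probability.

This convergence carries over to random $\bt$. It holds in $L^1$ by \eqref{eq:basic}, since \eqref{eq:t} and \eqref{eq:norm} below give $\E\|S\|^4\le CN^2$. Setting $\by=\beta\bm p$ gives \eqref{eq:main}.

\emph{Part (ii).} We use a fractional moment bound. Given $\bxi$, let $D=\{i:\xi_i=-1\}$, $d=|D|$ and $v=d(N-d)/N^2\le1/4$. Put
\[
\Delta(\bxi)=\frac\beta{2N}\big(|S\bxi|^2-|S\one|^2\big)=-\frac{2\beta}N\sum_\mu\Big(\sum_{i\in D}s_i^\mu\Big)\Big(\sum_{i\notin D}s_i^\mu\Big).
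\]
Comparing $Z$ with the larger of the weights of $\pm\one$, we get
\begin{equation}\label{eq:sandwich}
0\le\log Z-\Big(\frac\beta{2N}|S\one|^2-\frac{\beta M}2+|\lambda|N\Big)\le\log\sum_{\bxi}e^{\Delta(\bxi)}.
\end{equation}
The term in parentheses has mean $\beta(N-1)a_N/2+|\lambda|N$.

Fix $0<c\le\min\{1,2\beta\}$ such that $c\gamma_N\le a_N/8$ for large $N$, and let $\sigma=c/(2\beta)\le1$. Given $\bt$, the two sums over $i$ are independent. By Hoeffding's lemma, the Laplace transform of each is bounded by that of a Gaussian with the same mean and with variance $d$ or $N-d$. We replace them by these Gaussians one after the other and integrate. This gives
\[
\E[e^{\sigma\Delta(\bxi)}|\bt]\le(1-c^2v)^{-M/2}\exp\Big(-\frac{Nv|\bt|^2(c-c^2/2)}{1-c^2v}\Big)
\le\exp\Big(-cNv\Big(\frac{|\bt|^2}2-c\gamma_N\Big)\Big).
\]
The right side is always at most $e^M$. On the event $\Omega=\{|\bt|^2\ge a_N/2\}$ it is at most $\varepsilon_N^{\min(d,N-d)}$, where $\varepsilon_N=e^{-ca_N/16}\to0$. By \eqref{eq:t}, $\mathbb P(\Omega^c)\le12/M$. Subadditivity of $x\mapsto x^\sigma$ and Jensen's inequality yield
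\[
\sigma\,\E\log\sum_{\bxi}e^{\Delta(\bxi)}\le\E\log\sum_{\bxi}\E[e^{\sigma\Delta(\bxi)}|\bt]
\le\log\big(2(1+\varepsilon_N)^N\big)+\frac{12}M(N+M)=o(N).
\]
Together with \eqref{eq:sandwich}, this proves the formula for $A_N$.

For $\delta>0$, the Gibbs probability of $\{\min(d,N-d)\ge\delta N\}$ is at most the sum of $e^{\sigma\Delta(\bxi)}$ over this set. On $\Omega$, the conditional mean of that sum is at most $2^N\varepsilon_N^{\delta N}\to0$. Hence $|Q|\to1$.
\end{proof}

To prove the lemmas we linearize the student's Hamiltonian. Let $\nu$ be the law $\mathcal N(0,\frac\beta NI_M)$. For $U\subset\R^M$ with $\nu(U)>0$, put
\[
L(S;U)=\frac1N\log\sum_{\bxi}\pi(\bxi)\int_Ue^{\by\cdot S\bxi}\,\nu(d\by).
\]
Then $L(S;\R^M)=L(S)$, and the integrand defines a Gibbs measure on pairs $(\bxi,\by)$. Let $B_R$ be the centered ball of radius $R$ in $\R^M$.

\begin{lemma}\label{lem:trunc}
Let $S$ have independent entries, each either $\pm1$-valued or Gaussian with unit variance. Suppose that $\E S=\bt\one^{\mathsf T}$, with $|\bt|^2\le a+1$ and $M/N\le\gamma+1$. There is $R=R(\beta,\gamma,a)$ such that, for any sequence $\pi_N$:
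\begin{enumerate}
\item[(a)] $\nu(B_R)\ge\frac12$, and with probability tending to one $\{\by\in B_R\}$ has Gibbs probability at least $\frac12$.
\item[(b)] If $U=-U$, $\nu(U)\ge\frac14$, and with probability tending to one $\{\by\in U\}$ has Gibbs probability at least $\frac14$, then $\E|L(S)-L(S;U)|\to0$.
\item[(c)] For $U\subset B_R$ and $x>0$, $\ \mathbb P\big(|L(S;U)-\E L(S;U)|>x\big)\le Ce^{-Nx^2/C}$.
\end{enumerate}
In particular, $L(S)-\E L(S)\to0$ in $L^1$.
\end{lemma}

\begin{proof}
The norm bound for matrices with independent sub-Gaussian entries \cite[Theorem 4.4.5]{Ver} gives
\begin{equation}\label{eq:norm}
\mathbb P\big(\|S\|>|\bt|\sqrt N+C(\sqrt M+\sqrt N+x)\big)\le2e^{-x^2}.
\end{equation}
Under the Gibbs measure and given $\bxi$, the vector $\by-\beta S\bxi/N$ has law $\nu$. We have $|\beta S\bxi/N|\le\beta\|S\|/\sqrt N$ and $\int|\by|^2d\nu=\beta M/N$. So (a) follows from \eqref{eq:norm} and Markov's inequality.

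For (b), symmetry gives $\int_Ue^{\by\cdot S\bxi}d\nu\ge\nu(U)$. Hence
\[
0\le L(S)-L(S;U)\le\frac{\beta\|S\|^2}{2N}+\frac{\log4}N .
\]
The difference is thus bounded in $L^2$. It is also at most $N^{-1}\log4$ with probability tending to one, which proves (b).

For (c), the function $L(\cdot\,;U)$ is convex and
\begin{equation}\label{eq:lip}
|L(S;U)-L(S';U)|\le\frac R{\sqrt N}\|S-S'\|\le\frac R{\sqrt N}\|S-S'\|_{\rm F}.
\end{equation}
Apply Gaussian concentration to the Gaussian entries, and then Talagrand's inequality for convex Lipschitz functions to the $\pm1$ entries \cite[Section 5.2]{Ver}. The last assertion follows by taking $U=B_R$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $M\to\infty$, $M/N\to\gamma<\infty$, and let $\bt$ be admissible. Let $S$ have independent $\pm1$ entries with $\E S=\bt\one^{\mathsf T}$. For any sequence $\pi_N$, put $D_N^k=\E L(S)-\E L(G^k)$. Then
\[
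\liminf_ND^k_N\ge0\quad\text{for all }k\ge0,\qquad\limsup_ND_N^k\le\frac C{\sqrt k}\quad\text{for all }k\ge R^2.
\]
If $\beta\le1$, then $D_N^0\to0$.
\end{lemma}

\begin{proof}
Steps 1 and 3 follow the scheme used in \cite{Ali} for unbiased patterns, with an interpolation as in \cite{CH}. Steps 2 and 4 deal with the planted bias.

Fix $k$ and $\delta\in(0,1]$. For $J\subset\{1,\dots,M\}$ with $|J|=k$, let
\[
U_J=\{\by\in B_R:\ |y_\mu|\le\delta\text{ for all }\mu\notin J\}.
\]
Let $S^J$ have independent entries, which are symmetric signs in the rows $\mu\in J$ and $\mathcal N(t_\mu,1)$ variables in the rows $\mu\notin J$. All $o(1)$ terms below are uniform in $J$.

\emph{Step 1: replacement of the entries.} We show that
\begin{equation}\label{eq:lind}
|\E L(S;U_J)-\E L(S^J;U_J)|\le C\delta+o(1).
\end{equation}
In a row $\mu\in J$, couple each entry with a symmetric sign from which it differs with probability $|t_\mu|/2$. By \eqref{eq:lip}, replacing these $k$ rows costs at most $R\sqrt{2k\|\bt\|_\infty}=o(1)$.

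In the other rows use the entries $t_\mu+\sqrt u\,w_{\mu i}+\sqrt{1-u}\,g_{\mu i}$ for $u\in[0,1]$, where $w_{\mu i}=s^\mu_i-t_\mu$ and the $g_{\mu i}$ are independent standard Gaussians. Let $\ell$ be $NL(\cdot\,;U_J)$ evaluated at this matrix, and let $\langle\cdot\rangle$ be its Gibbs average, restricted to $U_J$. The derivatives of $\ell$ in the entry $(\mu,i)$ are the cumulants of $y_\mu\xi_i$. So, for $\mu\notin J$,
\[
0\le\partial_{\mu i}^2\ell\le\langle y_\mu^2\rangle,\qquad|\partial_{\mu i}^3\ell|\le2\delta\langle y_\mu^2\rangle .
\]
Moving $w_{\mu i}$ within $[-2,2]$ changes $\langle y_\mu^2\rangle$ by a factor of at most $e^{8\delta}$. For a centered variable $w$ with $|w|\le2$, Taylor's formula gives
\[
|\E[wf(w)]-\E w^2\,\E f'(w)|\le C\sup_{[-2,2]}|f''|.
\]
We apply this to $w_{\mu i}$, whose variance is $1-t_\mu^2$, and integrate by parts in $g_{\mu i}$. The result is
\[
\Big|\frac d{du}\E\ell\Big|\le\sum_{i=1}^N\sum_{\mu\notin J}(t_\mu^2+C\delta)\,\E\langle y_\mu^2\rangle\le NR^2\big(\|\bt\|_\infty^2+C\delta\big),
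\]
which proves \eqref{eq:lind}.

\emph{Step 2: collecting the bias in one row.} Let $\bt'$ be the restriction of $\bt$ to $J^c$. Then $|\bt'|^2=|\bt|^2+O(k\|\bt\|_\infty^2)\to a$. Apply to the Gaussian rows of $S^J$ an orthogonal map that sends $\bt'$ to $|\bt'|$ times a coordinate vector. This changes neither $|S^J\bxi|$ nor the law of the centered part. Up to the order of the rows, the resulting matrix is $G^k$ with $|\bt'|$ in place of $\sqrt a$. By \eqref{eq:basic} and \eqref{eq:norm},
\begin{equation}\label{eq:rot}
\E L(S^J)=\E L(G^k)+o(1).
\end{equation}

\emph{Step 3: upper bound.} Let $k\ge R^2$ and $\delta=R/\sqrt k$. A point of $B_R$ has at most $k$ coordinates larger than $\delta$ in absolute value. So $B_R$ is the union of the sets $U_J$, of which there are at most $M^k$. Lemma \ref{lem:trunc} gives
\[
\E L(S)\le\E\max_JL(S;U_J)+o(1)\le\max_J\E L(S;U_J)+o(1).
\]
By \eqref{eq:lind}, the inequality $L(S^J;U_J)\le L(S^J)$ and \eqref{eq:rot}, this is at most $\E L(G^k)+C\delta+o(1)$.

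\emph{Step 4: lower bound.} Now let $k$ and $\delta$ be arbitrary, and take $J=\{1,\dots,k\}$. We claim that
\begin{equation}\label{eq:deloc}
\E L(S^J;U_J)=\E L(S^J)+o(1).
\end{equation}
Suppose first that $a>0$. Sample $\by$ from the unrestricted Gibbs measure of $S^J$, and let $\by'$ be its restriction to $J^c$. After averaging over $S^J$, the law of $\by$ is invariant under the orthogonal maps of $\by'$ that fix $\bt'$.

On the event $\by\in B_R$, the component of $\by'$ along $\bt'$ has sup norm at most $R\|\bt\|_\infty/|\bt'|\to0$. The orthogonal component has length at most $R$, and its direction is uniform in a space of dimension $n=M-k-1$. The expected sum of the fourth powers of its coordinates is therefore at most $3R^4M/n^2\to0$. Hence the mean Gibbs probability of $B_R\setminus U_J$ tends to zero. Also $\nu(B_R\setminus U_J)\le2Me^{-N\delta^2/2\beta}\to0$. Parts (a) and (b) of Lemma \ref{lem:trunc} now give \eqref{eq:deloc}.

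If $a=0$, we first replace $\bt'$ by $0$, which costs $o(1)$ by \eqref{eq:basic} and \eqref{eq:lip}. The direction of $\by'$ is then uniform and the same argument applies.

Since $L(S)\ge L(S;U_J)$, the estimates \eqref{eq:lind}, \eqref{eq:deloc} and \eqref{eq:rot} give $D_N^k\ge-C\delta-o(1)$. Let $\delta\to0$.

\emph{Step 5: the case $\beta\le1$.} For a row $\bs$ of symmetric signs, $\mathbb P(\bs\cdot\bxi=j)\le e^{-j^2/2N}$, so $\E e^{\beta(\bs\cdot\bxi)^2/2N}\le N+1$. By Jensen's inequality, deleting the $k$ rows of signs lowers $\E L(G^k)$ by at most $kN^{-1}\log(N+1)$. Adding $k$ Gaussian rows can only increase $L$. Hence $D_N^0\le D_N^k+o(1)$ for every $k$, and the first two assertions give $D_N^0\to0$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\gamma\ge0$ and $X=\sum_{\mu=0}^ky_\mu\eta_\mu+z$, with $\by\in\R^{k+1}$ and $z\in\R$. Then $\Lambda_N(X)\to F_\gamma(X)$ in $L^2$. If $\pi=\pi_\lambda$, $M\to\infty$ and $M/N\to\gamma$, then $L(G^k)$ converges in $L^1$ to the number $\Phi^k$ in \eqref{eq:Phik}.
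\end{lemma}

\begin{proof}
The gradient of $\Lambda_N$ in $G$ has Frobenius norm at most $\beta\|G\|/N$, and $\Lambda_N$ is $N^{-1}$-Lipschitz in each $X_i$. The Gaussian Poincar\'e and Efron--Stein inequalities give $\operatorname{Var}\Lambda_N=O(1/N)$. It remains to find the limit of the mean.

Let $\gamma>0$. Both $\E\Lambda_N(X)$ and $F_\gamma(X)$ are $1$-Lipschitz functions of the law of $X$ in the Wasserstein distance $W_1$. Both depend only on the law of $|X|$: for the first, flip $\xi_i$ together with the $i$-th column of $G$; for the second, use that $\phi_{\rho,\zeta}$ is even. By symmetry, $|X|$ has the law of
\[
\Big|(y_0\sqrt a+z)\eta_{k+1}+y_0g+\sum_{\mu=1}^ky_\mu\eta_\mu\Big|.
\]
Since $g$ is a $W_1$ limit of normalized sums of signs, Theorem \ref{thm:A} gives $\E\Lambda_N(X)\to F_\gamma(X)$.

Let $\gamma=0$. Keep only one row of $G$ and linearize it. Laplace's method and the law of large numbers give $\liminf_N\E\Lambda_N(X)\ge F_0(X)$. Adding rows gives $\limsup_N\E\Lambda_N(X)\le F_{\gamma'}(X)$ for every $\gamma'>0$. In \eqref{eq:F} choose $\zeta=\delta_{1-\varepsilon}$, and use \eqref{eq:dirac} together with $1+\log u\le\varepsilon u-\log\varepsilon$. We obtain
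\[
\limsup_{\gamma'\to0}F_{\gamma'}(X)\le\sup_{\rho\ge0}\Big\{\E\log\cosh(X+\sqrt\rho\,g)-\frac\rho{2\beta}+\frac{\varepsilon\rho}2\Big(1+\frac1\beta\Big)\Big\}.
\]
The first term grows at most like $\sqrt\rho$, so for all small $\varepsilon$ the supremum can be restricted to one bounded interval. It therefore tends to $F_0(X)$ as $\varepsilon\to0$.

For the last assertion, linearize the $k+1$ special rows of $G^k$:
\begin{equation}\label{eq:laplace}
e^{NL(G^k)}=\Big(\frac N{2\pi\beta}\Big)^{\frac{k+1}2}\int_{\R^{k+1}}\exp\Big[N\Big(\Lambda_N\Big(\sum_{\mu=0}^ky_\mu\eta_\mu+\lambda\Big)-\frac{|\by|^2}{2\beta}\Big)\Big]d\by .
\end{equation}
Here the copies of $(\eta_0,\dots,\eta_k)$ are the columns of the special rows. As a function of $\by$, $\Lambda_N$ is Lipschitz with constant at most the average norm of these columns, which converges in probability. So its convergence is locally uniform in probability, and large $|\by|$ contribute negligibly. Laplace's method gives $L(G^k)\to\Phi^k$ in probability. Convergence in $L^1$ follows from \eqref{eq:basic} and \eqref{eq:norm}.
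\end{proof}

From now on $h=\lambda=0$. We write
\[
K(b,z)=F_\gamma(b\eta_0+z)-\frac{b^2}{2\beta},\qquad\Phi=\Phi(\gamma,a,\beta)=\max_{b\in\R}K(b,0).
\]
Thus $\Phi=\lim_N\E L(G^0)$ for the uniform measure $\pi_0$, and $A=\log2-\beta\gamma/2+\Phi$ when $\beta\le1$. Note that $K(-b,-z)=K(b,z)$. The next lemma reads the overlap off $K$, in the spirit of \cite{Chen}.

\begin{lemma}\label{lem:loc}
In the setting of Theorem \ref{thm:1}(i), let $\beta\le1$ and let $I\subset[-1,1]$ be closed. Suppose that for every maximizer $b$ of $K(\cdot,0)$ and every $m\in I$ there is $z\in\R$ with
\begin{equation}\label{eq:crit}
K(b,z)-zm<\Phi .
\end{equation}
Then $\mathbb P(Q\in I)\to0$.
\end{lemma}

\begin{proof}
Let $L_I$ denote $L$ for the restriction of $\pi_0$ to $\{Q\in I\}$; values of $N$ for which this set is empty can be ignored. Write $e^{NL_I(G^0)}$ as an integral over one variable, as in \eqref{eq:laplace}. Outside a large interval $[-b_0,b_0]$ the integral is at most $e^{N(\Phi-1)}$, with probability tending to one.

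If $b$ is not a maximizer, \eqref{eq:crit} holds with $z=0$. So every pair $(b,m)\in[-b_0,b_0]\times I$ has some $z$ satisfying \eqref{eq:crit}. With probability tending to one, the region where the integration variable is within $\varepsilon$ of $b$ and $|Q-m|<\varepsilon$ contributes at most
\[
\exp\Big[N\Big(\Lambda_N(b\eta_0+z)-zm-\frac{b^2}{2\beta}+(C+|z|)\varepsilon+o(1)\Big)\Big].
\]
By Lemma \ref{lem:gauss}, for small $\varepsilon$ the rate converges to a number smaller than $\Phi$. A finite cover gives $c>0$ such that $L_I(G^0)\le\Phi-c$ with probability tending to one.

Lemmas \ref{lem:trunc} and \ref{lem:comp} hold for every $\pi$. Along any admissible sequence they therefore give $L_I(S)-L_I(G^0)\to0$ and $L(S)\to\Phi$ in probability. Hence the Gibbs probability $e^{N(L_I(S)-L(S))}$ of $\{Q\in I\}$ tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
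By \eqref{eq:a}, $a=\gamma\theta$. Put $\ann=-\frac\gamma2\log(1-\beta)$.

\emph{Step 1: the free energy.} Let $Y\sim P_\theta$. For $\beta'\in(0,1)$ and $\theta'=\beta'/(1-\beta')$, Gaussian integration gives
\[
\frac{dP_{\theta'}}{dP_0}(Y)=(1-\beta')^{M/2}\,2^{-N}\sum_{\bxi}e^{\beta'|Y\bxi|^2/2N}.
\]
In the gauge $\bxip=\one$ and given $\bm v$, the matrix $Y$ has mean $\bt\one^{\mathsf T}$ with $\bt=\sqrt{\theta/N}\,\bm v$, and $|\bt|\to\sqrt a$ in $L^2$. The rotation used for \eqref{eq:rot} shows that
\[
\frac1N\E\log\frac{dP_{\theta'}}{dP_0}(Y)\longrightarrow\Phi(\gamma,a,\beta')+\frac\gamma2\log(1-\beta').
\]
For $\beta'=\beta$, Theorem \ref{thm:B} gives
\begin{equation}\label{eq:nish}
\Phi(\gamma,\gamma\theta,\beta)=\ann+\max\Psi,
\end{equation}
which proves \eqref{eq:RS}. Moreover, the relative entropy of $P_\theta$ with respect to $P_{\theta'}$ is non-negative. Hence
\begin{equation}\label{eq:KL}
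\beta'\longmapsto\Phi(\gamma,a,\beta')+\frac\gamma2\log(1-\beta')\quad\text{is maximal at }\beta'=\beta .
\end{equation}

\emph{Step 2: the scalar problem.} We use the standard identities $T(w)=\E\tanh^2(w+\sqrt wg)=2\psi'(w)$. The function $T$ is concave, as shown in \cite{DAM}. One way to see this is to write $\operatorname{sech}x=\E\cos(x\chi)$, where $\chi$ has the hyperbolic secant law and $\E\chi^2=1$. A Gaussian shift then gives
\[
1-T(w)=e^{-w/2}\,\E\operatorname{sech}(\sqrt wg)=\E e^{-w(1+\chi^2)/2}.
\]
In particular $T(0)=0$ and $T'(0)=1$. Consequently
\[
\frac{2\Psi'(x)}x=\frac{aT(ax)}x-\frac\gamma{1-x}
\]
decreases strictly on $(0,1)$, from $a^2-\gamma$ to $-\infty$. So $\Psi$ has a unique maximizer $x_*$, which is its largest stationary point. It is positive if and only if $a^2>\gamma$, that is $\gamma>\gamma_c(\beta)$. The substitution $x=\theta m/(1+\theta m)$ turns $\Psi'(x)=0$ into \eqref{eq:fp}, with $\hat m=ax$. Thus $m_*=T(ax_*)$.

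\emph{Step 3: the maximizers of the Parisi formula.} By \eqref{eq:F}, $K(b,z)=\sup_{\rho>0}V(b,\rho,z)$, where
\[
V(b,\rho,z)=-\frac{\rho+b^2}{2\beta}+\frac\gamma2\Big(1+\log\frac\rho{\beta\gamma}\Big)+\inf_{\zeta\in\mathcal P}\big\{\E\phi_{\rho,\zeta}(b\eta_0+z)+\gamma\mathcal E(\zeta)\big\}.
\]
The function $V$ is continuous, and it is $1$-Lipschitz in $z$. It is convex in $z$ because the expression in braces is jointly convex in $(\zeta,z)$. Choosing $\zeta=\delta_0$ and using $\beta<1$, we see that for fixed $z$, $V\to-\infty$ as $\rho\to0$ or $\rho+b^2\to\infty$. So maximizers exist.

Let $(b,\rho)$ maximize $V(\cdot,\cdot,0)$; by symmetry assume $b\ge0$. The infimum in $V$ does not depend on $\beta$. Using $(b,\rho)$ as a trial point for $\Phi(\gamma,a,\beta')$, we deduce from \eqref{eq:KL} that
\[
\beta'\longmapsto-\frac{\rho+b^2}{2\beta'}+\frac\gamma2\log\frac{1-\beta'}{\beta'}
\]
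is maximal at $\beta'=\beta$. Its derivative vanishes there, which gives
\[
\rho+b^2=\gamma\theta=a .
\]
We can therefore write $b=\sqrt a\,x$ and $\rho=a(1-x^2)$ with $x\in[0,1)$. Choose $\zeta=\delta_q$ with $q=x/(1+x)$. Then
\[
b\sqrt a=b^2+\rho q=ax,\qquad\rho(1-q)=a(1-x),\qquad\mathcal E(\delta_q)=\tfrac12\big(x-\log(1+x)\big).
\]
Using \eqref{eq:dirac} and $a/\beta-a=\gamma$, we find
\begin{align}
V(b,\rho,z)&\le\ann+\E\log\cosh\big(ax+\sqrt{ax}\,g+z\big)-\frac{ax}2+\frac\gamma2\big(x+\log(1-x)\big)\notag\\
&\le\ann+\Psi(x)+T(ax)\,z+\frac{z^2}2.\label{eq:touch}
\end{align}
At $z=0$ the left side equals $\ann+\max\Psi$, by \eqref{eq:nish}. This forces $x=x_*$. Hence the only maximizers are $(\pm b_*,\rho_*)$, with $b_*=\sqrt a\,x_*$ and $\rho_*=a(1-x_*^2)$.

\emph{Step 4: the overlaps.} Let $\rho_z$ maximize $V(b_*,\cdot,z)$. Since $V(b_*,\rho_z,0)\ge\Phi-2|z|$, Step 3 gives $\rho_z\to\rho_*$ as $z\to0$. Fix $\varepsilon\ne0$ and let $z\to0$ with $0<z/\varepsilon<1$. Convexity, continuity and \eqref{eq:touch} give
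\begin{align*}
K(b_*,z)-\Phi&\le V(b_*,\rho_z,z)-V(b_*,\rho_z,0)\\
&\le\frac z\varepsilon\big(V(b_*,\rho_z,\varepsilon)-V(b_*,\rho_z,0)\big)\le\frac z\varepsilon\Big(m_*\varepsilon+\frac{\varepsilon^2}2+o(1)\Big).
\end{align*}
As $\varepsilon$ can be arbitrarily small and of either sign, we obtain $K(\pm b_*,z)\le\Phi\pm m_*z+o(|z|)$. Therefore \eqref{eq:crit} can be satisfied for every $m\ne\pm m_*$, and Lemma \ref{lem:loc} gives $|Q|\to m_*$.

Return now to the original variables. Given $S$, the teacher pattern is itself a sample from the posterior, so $Q(\bxi^1,\bxi^2)$ has the same law as $Q$. Finally, let $\Sigma=\E[\bxip\bxip^{\mathsf T}|S]$. Then
\[
\E\,Q(\bm v,\bxip)^2=\frac{\E[\bm v^{\mathsf T}\Sigma\bm v]}{N^2}\le\frac{\E\|\Sigma\|_{\rm F}}N\le\big(\E\,Q(\bxi^1,\bxi^2)^2\big)^{1/2}\longrightarrow m_*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Here $\gamma=0$. Since $\E\log\cosh(X+\sqrt\rho g)\le\E\log\cosh X+\rho/2$ and $\beta\le1$, the supremum in \eqref{eq:F0} is attained at $\rho=0$. Thus
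\[
K(b,z)=\E\log\cosh(b\eta_0+z)-\frac{b^2}{2\beta},
\]
which gives the formula for $A$. On $b>0$, the ratio
\[
\frac{\partial_bK(b,0)}b=\frac{\E[\eta_0\tanh(b\eta_0)]}b-\frac1\beta
\]
decreases strictly from $1+a-1/\beta$ to $-1/\beta$. This proves the statements about $b_*$. The function $K$ is differentiable, with $\partial_zK(\pm b_*,0)=\pm\E\tanh(b_*\eta_0)$. So Lemma \ref{lem:loc} gives the limit of $|Q|$. For $\beta=1$, Gaussian integration by parts gives
\[
\E[\eta_0\tanh(\sqrt a\,\eta_0)]=\sqrt a\,T(a)+\sqrt a\,\big(1-T(a)\big)=\sqrt a .
\]
Hence $b_*=\sqrt a$, and the last assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
At $\lambda=0$, a sample from \eqref{eq:student} is a randomized estimator. So (i) follows from the last assertion of Theorem \ref{thm:2}, applied at $\hat\beta$.

In (ii) and (iii) we have $\beta<1$. Put $\theta=\beta/(1-\beta)$ and $\ann=-\frac\gamma2\log(1-\beta)$. Choosing $\zeta=\delta_0$ in \eqref{eq:F} and maximizing over $\rho$ gives
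\begin{equation}\label{eq:annealed}
K(b,z)\le\ann+\E\log\cosh(b\eta_0+z)-\frac{b^2}{2\beta}.
\end{equation}

\emph{Part (ii).} Here $\gamma\theta^2\le1$. For the signal strength $\gamma\theta$, the proof of Theorem \ref{thm:2} gives $b_*=0$ and $\max\Psi=0$. Therefore $F_\gamma(0)=\ann$. This identity does not involve the signal strength, so $K(0,0)=\ann$ for our value of $a$ as well. For $b\ne0$,
\[
\E\log\cosh(b\eta_0)<\frac{(1+a)b^2}2\le\frac{b^2}{2\beta}.
\]
By \eqref{eq:annealed}, the only maximizer is $b=0$ and $\Phi=\ann$. Since $K(0,z)\le\Phi+z^2/2$, Lemma \ref{lem:loc} gives $Q\to0$.

\emph{Part (iii).} We reach the Nishimori line by adding examples that are pure noise. By Jensen's inequality, one more standard Gaussian row increases $N\E L(G^0)$ by at most $\log\E e^{\beta g^2/2}=-\frac12\log(1-\beta)$. Hence
\[
\gamma\longmapsto\Phi(\gamma,a,\beta)+\frac\gamma2\log(1-\beta)
\]
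is non-increasing at fixed $a$ and $\beta$. Let $\gamma'=a/\theta$. The assumption $\beta\le\hat\beta$ means $\gamma'\ge\gamma$, and $\beta^{-1}<1+a$ means $\gamma'\theta^2>1$. By \eqref{eq:nish} and Step 2 above, applied with load $\gamma'$,
\[
\Phi-\ann\ge\Phi(\gamma',a,\beta)+\frac{\gamma'}2\log(1-\beta)>0 .
\]
Thus $A>A_{\rm ann}$. Finally, for any $b$ choose $z=-b\sqrt a$ in \eqref{eq:annealed}. Then
\[
K(b,z)-zm\le\ann-\frac{b^2}{2\theta}+b\sqrt a\,m\le\ann+\frac{a\theta m^2}2 .
\]
Lemma \ref{lem:loc} therefore applies to $I=[-c,c]$ whenever $c^2<2(\Phi-\ann)/(a\theta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGST} A. Barra, G. Genovese, P. Sollich and D. Tantari. Phase transitions in restricted Boltzmann machines with generic priors. \emph{Phys. Rev. E} 96, 2017. arXiv:1612.03132.

\bibitem{ACMT} F. Alemanno, L. Camanzi, G. Manzan and D. Tantari. Hopfield model with planted patterns: a teacher-student self-supervised learning model. arXiv:2304.13710, 2023.

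\bibitem{TT} R. Th\'eriault and D. Tantari. Dense Hopfield networks in the teacher-student setting. arXiv:2401.04191, 2024.

\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306, 2026.

\bibitem{BD} A. Barra and F. Durante. Existence of the thermodynamic limit for the Hopfield model. arXiv:2610.41938, 2026.

\bibitem{CCM2} F. Camilli, P. Contucci and E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618, 2026.

\bibitem{OAI} OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.

\bibitem{Mio} L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

\bibitem{XKZ} Y. Xu, F. Krzakala and L. Zdeborov\'a. Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions. arXiv:2505.18046, 2025.

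\bibitem{CCM1} F. Camilli, P. Contucci and E. Mingione. An inference problem in a mismatched setting: a spin-glass model with Mattis interaction. arXiv:2107.11689, 2021.

\bibitem{GKKZ} A. Guionnet, J. Ko, F. Krzakala and L. Zdeborov\'a. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283, 2023.

\bibitem{CI} H.-B. Chen and V. Issa. Parisi formula and large deviations for mean-field spin glasses with Mattis interactions. arXiv:2603.12033, 2026.

\bibitem{BRS} Q. Berthet, P. Rigollet and P. Srivastava. Exact recovery in the Ising blockmodel. \emph{Ann. Statist.} 47, 2019. arXiv:1612.03880.

\bibitem{LS} M. L\"owe and K. Schubert. Exact recovery in block spin Ising models at the critical line. arXiv:1906.00021, 2019.

\bibitem{Mio2} L. Miolane. Phase transitions in spiked matrix estimation: information-theoretic analysis. arXiv:1806.04343, 2018.

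\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.

\bibitem{Leb} J. L. Lebowitz. GHS and other inequalities. \emph{Comm. Math. Phys.} 35, 1974.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{CH} P. Carmona and Y. Hu. Universality in Sherrington-Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.

\bibitem{Chen} W.-K. Chen. On the mixed even-spin Sherrington-Kirkpatrick model with ferromagnetic interaction. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.

\bibitem{DAM} Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685, 2015.

\end{thebibliography}
\end{document}
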